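\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}^n}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\dT}{d_{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Contraction in Physical Time and a Sharp Convergence Criterion for Proximal Density Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caluya and Halder propagate the density of a stochastic system by entropy-regularized Wasserstein proximal steps on a weighted cloud of $N$ moving points. Their convergence theorem concerns one step: its inner iteration contracts in the Thompson metric with factor $r=h/(h+\beta\epsilon)$. Here $h$ is the time step, $\epsilon$ the regularization, and $\beta$ the inverse temperature. We strengthen this to a convergence theorem for the whole algorithm. The recursion also contracts in physical time, and on well-spread clouds it does so at a rate independent of $N$. For smooth data on the $n$-dimensional torus, we identify the limit of the algorithm for every ratio $\epsilon/h$, with a finite-sample error bound. Away from equilibrium, its Thompson distance from the true density has exact order $r$. Once the other errors are resolved, the algorithm therefore converges to the Fokker--Planck flow if and only if $h/\epsilon\to0$. This reverses the condition known in continuous space. With suitable parameters, one inner iteration per time step gives relative error $O((\log N/N)^{2/(n+4)})$ at all points and all steps.
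\end{abstract}

\section{Introduction}

Let the state $x(t)$ of an $n$-dimensional system obey the It\^o stochastic differential equation (SDE)
\begin{equation}\label{sde}
\mathrm{d}x=f(x)\dd t+\sigma\dd W,\qquad x(0)\sim\rho_0,
\end{equation}
where $W$ is a standard Wiener process and $\sigma\ge0$ is constant. The probability density function (PDF) of $x(t)$ solves the Fokker--Planck--Kolmogorov (FPK) equation
\begin{equation}\label{fpk}
\partial_t\rho=-\nabla\cdot(\rho f)+\tfrac{\sigma^2}{2}\Delta\rho,\qquad\rho(\cdot,0)=\rho_0 .
\end{equation}
Prediction and filtering often require values of $\rho$ in addition to samples from it. Caluya and Halder \cite{CH} compute these values without a mesh. They move $N$ points by the Euler--Maruyama scheme, and update a weight at each point by a regularized Jordan--Kinderlehrer--Otto (JKO) step \cite{JKO,Peyre}. The weights are meant to be proportional to the values of $\rho$.

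Each update is found by an inner iteration, with physical time frozen. The main theorem of \cite{CH}, Theorem 3 there, says that this iteration is a strict contraction in the Thompson metric. It leaves open how errors are carried from one step to the next, how many inner iterations are needed, and whether the weights approximate $\rho$. We address all three questions, with $r=h/(h+\beta\epsilon)$.

\begin{itemize}
\item For arbitrary positive data, the map from old to new weights is itself a strict contraction (Theorem \ref{thm:step}). For $r\le1/2$, on well-spread clouds with comparable weights, $O(1/\epsilon)$ steps halve a perturbation, whatever $N$ is (Theorem \ref{thm:mix}).
\item On the torus, the largest Thompson distance $\mathcal E$ between the computed weights and the normalized values of $\rho$ satisfies
\[
cr-C\cR\le\mathcal E\le Cr+C\cR
\]
with high probability, for every smooth gradient system started away from equilibrium (Theorem \ref{thm:main}). The explicit quantity $\cR$ collects the discretization, sampling and inner-iteration errors. Thus the contraction factor of \cite{CH} is also the exact order of the bias.
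\item One inner iteration per step suffices for $\mathcal E=O((\log N/N)^{2/(n+4)})$ (Corollary \ref{cor:rate}).
\end{itemize}
The error bounds use a positive lower bound on $\rho$, which is why we work on the torus. On $\mathbb R^n$ we obtain Theorem \ref{thm:step} and a limit statement without a rate (Proposition \ref{prop:Rn}).

Earlier work falls into two groups. The first treats a single step. The Thompson contraction goes back to Chizat et al.\ \cite{CPSV}, and faster solvers for such problems are given in \cite{SVP,Genans}. By Theorem \ref{thm:main}, no inner solver can remove the bias above.

The second group treats the time evolution. In continuous space, the entropic JKO scheme converges to the gradient flow when $\epsilon/h\to0$ \cite{CDPS,BHS}. It acquires extra diffusion when $\epsilon/h$ has a positive limit \cite{BHS}. Under convexity assumptions, its Wasserstein error is $O(\sqrt h+\sqrt{\epsilon/h})$ \cite{BC}. Fixed grids are studied in \cite{HS}. For a different point-cloud scheme on $\mathbb R^n$, \cite{GGK} proves time-uniform Wasserstein bounds under a separation assumption on the clouds. Up to logarithms, their order is $N^{-1/(n(n+7))}$, or $N^{-1/(6n)}$ for confined clouds. These results do not cover the algorithm of \cite{CH}, whose entropy is measured relative to a random, moving, nonuniform cloud. We know of no earlier error bound for it.

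Our proofs use several known ideas. Comparison principles for JKO steps, which give nonexpansiveness, appear in \cite{JKT} and, with regularization, in \cite{LS}. Combining monotonicity with consistency is classical \cite{BS}. It is not enough here, because for small $r$ there are too many steps to add up their errors. We obtain strict contraction by Nash's method for Markov chains \cite{DS,SZ}. The fact that a Gaussian random walk on a sample from $\rho$ equilibrates to a multiple of $\rho^2$ is familiar from diffusion maps \cite{CL}.

Section \ref{sec:form} introduces the limit equation. Section \ref{sec:frame} describes the algorithm and proves the contraction results. Section \ref{sec:error} proves the error bounds, Section \ref{sec:ext} gives extensions, and Section \ref{sec:concl} concludes. Two analytic lemmas are proved in the Appendix.

\subsubsection{Notations}
The torus is $\T=\mathbb R^n/\mathbb Z^n$, with geodesic distance $\operatorname{dist}$. The operations $\odot$ and $\oslash$, as well as powers and logarithms of vectors, act entrywise. The all-ones vector is $\one$, and $\osc v=\max_iv_i-\min_iv_i$. A stochastic matrix has nonnegative entries and unit row sums. The $C^l$ norm is the largest supremum norm of a spatial derivative of order at most $l$. Positive constants $c,C$ may change from line to line, and $A\asymp A'$ means $cA'\le A\le CA'$. We set
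\begin{equation}\label{params}
s=\epsilon+\frac h\beta,\qquad r=\frac{h}{\beta s}\in(0,1),\qquad\kappa=\frac{h}{\beta\epsilon}=\frac r{1-r},
\end{equation}
so that $\epsilon=(1-r)s$ and $\epsilon\kappa=rs$.

\subsubsection{Preliminaries}
\begin{definition}[Thompson and Hilbert metrics]
For $a,a'\in\mathbb R^N_{>0}$,
\[
\dT(a,a')=\|\log(a\oslash a')\|_\infty,\qquad\dH(a,a')=\osc\log(a\oslash a').
\]
\end{definition}
The metric $\dT$ is complete, while $\dH$ ignores scalar factors. For probability vectors, $\dT\le\dH\le2\dT$. A matrix $\Gamma$ with positive entries is nonexpansive for both. By Birkhoff's theorem \cite{Birkhoff}, it contracts $\dH$ by the factor
\[
\chi(\Gamma)=\tanh\Big(\frac14\max_{i,i',j,j'}\log\frac{\Gamma_{ij}\Gamma_{i'j'}}{\Gamma_{ij'}\Gamma_{i'j}}\Big)<1 .
\]
This factor is unchanged by transposition and by positive diagonal scalings.

We use Bernstein's inequality \cite{BLM} in the following form. Let $Y_1,\dots,Y_N$ be independent copies of a bounded variable $Y$. With probability at least $1-2e^{-\Lambda}$,
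\begin{equation}\label{bern}
\Big|\frac1N\sum_iY_i-\mathbb EY\Big|\le C\sqrt{\frac{\Lambda\,\mathbb EY^2}{N}}+C\frac{\Lambda\|Y\|_\infty}{N},
\end{equation}
where $C$ is absolute.

\section{JKO Canonical Form and the Limit Equation}\label{sec:form}

Fix $\beta,T>0$ and $\sigma\geq0$. Fix also a drift $f$, a potential $\psi$, a positive PDF $\rho_0$, and a positive function $w^{\rm in}$, all of class $C^\infty$ on $\T$. The function $w^{\rm in}$ specifies the initial weights, and \cite{CH} takes $w^{\rm in}=\rho_0$. Unless stated otherwise, constants depend only on these data and on $n$. In particular, they are uniform in $r\in(0,1)$.

\subsection{FPK Gradient Flow}
Following \cite{CH}, we say that \eqref{sde} is in \emph{JKO canonical form} if $f=-\nabla\psi$ and $\sigma^2=2/\beta$. Define $\zeta=\psi+\beta^{-1}\log\rho$. In canonical form, \eqref{fpk} reads
\begin{equation}\label{canon}
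\partial_t\rho=\nabla\cdot(\rho\nabla\zeta),
\end{equation}
and its equilibrium is the Gibbs PDF, proportional to $e^{-\beta\psi}$. We need canonical form only for the lower bound.

The clouds consist of $N$ independent Euler--Maruyama trajectories
\begin{equation}\label{em}
x_k^i=x_{k-1}^i+hf(x_{k-1}^i)+\sigma\big(W^i(kh)-W^i((k-1)h)\big),\qquad x_0^i\sim\rho_0,
\end{equation}
for $1\le k\le K=\lfloor T/h\rfloor$. Let $q_k$ be the PDF of $x_k^i$. For a function $\varphi$, write $[\varphi]_k=(\varphi(x_k^i))_{i=1}^N$.

\subsection{The Flow of the Weighted Cloud}
A cloud with density $\rho$ and weights $w$ carries mass with density proportional to $w\rho$. We will show that this mass follows the linear equation
\begin{equation}\label{limit}
\beta r\,\partial_t\mu=\cA\mu:=\frac{1+r}2\Delta\mu-\nabla\cdot\big(\mu\nabla(\log\rho-r\beta\psi)\big),\qquad
\mu(\cdot,0)=\frac{w^{\rm in}\rho_0}{\int w^{\rm in}\rho_0}.
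\end{equation}
In the fast time $\tau=t/(\beta r)$, this is $\partial_\tau\mu=\cA\mu$, and a physical step $h$ has length $s$.

The weights $\mu/\rho$ are proportional to $\rho$ exactly when $\mu$ equals $\bar\mu:=\rho^2/\int\rho^2$. Since $\cA\bar\mu=r\beta\nabla\cdot(\bar\mu\nabla\zeta)$, the difference $v=\mu-\bar\mu$ satisfies
\begin{equation}\label{veq}
\beta r\,\partial_tv=\cA v+rg,\qquad g:=\beta\big(\nabla\cdot(\bar\mu\nabla\zeta)-\partial_t\bar\mu\big).
\end{equation}
The function $g$ is smooth, has zero spatial integral, and does not depend on $r$.

\begin{lemma}\label{lem:pde}
The following hold for $h\le c$, $t\le T$, $k\le K$ and every $l$.

(i) The functions $\rho,q_k,\mu$ are at least $c$. The functions $q_k,\mu,\partial_\tau\mu,\partial_\tau^2\mu$ have $C^l$ norm at most $C_l$, and $\|q_k-\rho(\cdot,kh)\|_{C^l}\le C_lh$.

(ii) If $w^{\rm in}=\rho_0$, then $\|v\|_{C^l}\le C_lr$.
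\end{lemma}
The proof is in Appendix A.

\section{Framework}\label{sec:frame}

\subsection{Proximal Recursions}
In this subsection, $\Gamma$ is any $N\times N$ matrix with positive entries, and $a,\xi\in\mathbb R^N_{>0}$ are arbitrary. The inner iteration of \cite{CH} and its output map are
\[
\Theta(z)=\Big(\xi\oslash\big(\Gamma^\top(a\oslash\Gamma z)\big)\Big)^{r},\qquad
S(a,z)=z\odot\Gamma^\top(a\oslash\Gamma z).
\]
The entries of $S(a,z)$ have the same sum as those of $a$. Since $1/r-1=1/\kappa$,
\begin{equation}\label{fp}
\Theta(z)=z\iff z=\big(\xi\oslash S(a,z)\big)^{\kappa}.
\end{equation}
At the fixed point $z^*$, the vector $\cP(a;\xi):=S(a,z^*)$ is the proximal update of $a$.

Part (i) of the next theorem contains the known contraction \cite{CH,CPSV}. We include its short proof because the argument in \cite{CH} replaces $\Gamma^\top(a\oslash\Gamma z)$ by $(\Gamma^\top a)\oslash(\Gamma z)$, and these vectors differ in general.

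\begin{thm}\label{thm:step}
(i) The map $\Theta$ is $r$-Lipschitz for $\dT$ and $\dH$, and has a unique fixed point $z^*$. For all $z>0$ and $L\ge0$,
\begin{equation}\label{trunc}
\dH\big(S(a,\Theta^L(z)),\cP(a;\xi)\big)\le2r^L\dH(z,z^*).
\end{equation}
(ii) For all positive $a,a',\xi,\xi'$,
\begin{equation}\label{stab}
\dH\big(\cP(a;\xi),\cP(a';\xi')\big)\le\chi(\Gamma)\,\dH(a,a')+2r\,\dH(\xi,\xi').
\end{equation}
\end{thm}
\begin{proof}
For both distances, $\Gamma$ and $\Gamma^\top$ are nonexpansive, the maps $z\mapsto a\oslash z$ and $z\mapsto\xi\oslash z$ are isometries, and the $r$th power multiplies distances by $r$. Banach's theorem gives $z^*$. Also $\dH(S(a,z),S(a,z'))\le2\dH(z,z')$, which gives \eqref{trunc}.

For (ii), let $b=\cP(a;\xi)$. The matrix $M=\diag(a\oslash\Gamma z^*)\,\Gamma\diag(z^*)$ has row sums $a$ and column sums $b$. Hence
\begin{equation}\label{PQR}
P=\diag(a)^{-1}M,\qquad Q=\diag(b)^{-1}M^\top,\qquad R=(1-r)\sum_{\ell\ge0}r^\ell(QP)^\ell
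\end{equation}
are stochastic, and $R$ is the inverse of $I+\kappa(I-QP)$. The implicit function theorem, applied to the logarithm of \eqref{fp}, shows that $z^*$ and $b$ are smooth in $(a,\xi)$.

Let a dot denote the derivative of the logarithm along a path. Then
\[
\dot b=\dot z^*+Q(\dot a-P\dot z^*),\qquad\dot z^*=\kappa(\dot\xi-\dot b).
\]
Eliminating $\dot z^*$ and using $I-R=r(I-QPR)$ yields
\begin{equation}\label{jac}
\dot b=RQ\,\dot a+r(I-QPR)\,\dot\xi .
\end{equation}
Stochastic matrices do not increase $\osc$. Moreover, $Q$ is a diagonal scaling of $\Gamma^\top$. Birkhoff's theorem for the vectors $\one+\theta\dot a$ and $\one$, with $\theta\to0$, gives $\osc(Q\dot a)\le\chi(\Gamma)\osc\dot a$. Integrating \eqref{jac} along the segment from $(\log a,\log\xi)$ to $(\log a',\log\xi')$ proves \eqref{stab}.
\end{proof}

\subsection{Algorithm}
Given the clouds \eqref{em}, step $k$ uses
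\begin{equation}\label{data}
\Gamma_k(i,j)=\exp\Big(-\frac{\operatorname{dist}(x_{k-1}^i,x_k^j)^2}{2\epsilon}\Big),\qquad\xi_k=[e^{-\beta\psi-1}]_k .
\end{equation}
Let $\cP_k$ be the exact proximal map for these data. The algorithm starts from the probability vector $\varrho_0\propto[w^{\rm in}]_0$. For $k=1,\dots,K$, it does the following.
\begin{enumerate}
\item Choose any $z>0$ with $\dH(z,\one)\le Z$.
\item Apply $\Theta$, with data $(\Gamma_k,\varrho_{k-1},\xi_k)$, at least $L$ times to $z$.
\item Set $\varrho_k=S(\varrho_{k-1},z)$.
\end{enumerate}
Every $\varrho_k$ is a probability vector.

\begin{remark}\label{rem:index}
The marginal constraints in \cite{CH} attach rows to $\varrho_{k-1}$ and columns to $\varrho_k$. Accordingly, \eqref{data} places rows on the old cloud and columns on the new one. In the displayed cost and potential of \cite{CH}, the two time indices are exchanged. Section \ref{sec:index} proves an upper bound for that reading as well.
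\end{remark}

\subsection{Convergence}
For a cloud spread over $\T$, the gap $1-\chi(\Gamma_k)$ is exponentially small in $1/\epsilon$. Composing many steps gives a much better rate. Let $\epsilon\le1/9$ and $m=\lceil\epsilon^{-1/2}\rceil$, and divide $\T$ into $m^n$ equal cubes.

\begin{definition}[Regular cloud]
A cloud of $N$ points is \emph{$B$-regular} if every cube contains between $N/(Bm^n)$ and $BN/m^n$ of its points.
\end{definition}

\begin{thm}\label{thm:mix}
For each $B\ge1$ there is $C_*=C_*(n,B)$ with the following property. Let $r\le1/2$ and $k_*=\lceil C_*/\epsilon\rceil$. Take any $B$-regular clouds indexed by $0,\dots,k_*$, and write $\cP^{(k)}=\cP_k\circ\dots\circ\cP_1$, with $\cP^{(0)}$ the identity. Suppose that $\dH(\xi_k,\one)\le B$ and $\dH(\cP^{(k)}a,\one)\le B$ for all $k\le k_*$. Then
\[
\dH\big(\cP^{(k_*)}a,\cP^{(k_*)}a'\big)\le\tfrac12\dH(a,a')\qquad\text{whenever }\dH(a,a')\le1 .
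\]
\end{thm}
\begin{proof}
Constants here depend only on $n$ and $B$. Consider the trajectory started at $a^{1-\theta}\odot(a')^\theta$, where $\theta\in[0,1]$. Let $b_0,\dots,b_{k_*}$ be its members, normalized to probability vectors, and let $P_k,Q_k,R_k$ be its matrices \eqref{PQR}. By \eqref{jac} and the chain rule, it suffices to show that $J=R_{k_*}Q_{k_*}\cdots R_1Q_1$ contracts $\osc$ by $1/2$.

By \eqref{stab}, $\dH(b_k,\one)\le B+1$. By \eqref{fp} and $\kappa\le1$, each fixed point is within Hilbert distance $2B+1$ of $\one$. Summing the Gaussian over the cubes gives $\Gamma_k\one\asymp N/m^n$ entrywise. Therefore
\begin{equation}\label{ellip}
b_k(j)\asymp1/N,\qquad P_k(i,j)\asymp\Gamma_k(i,j)\,m^n/N .
\end{equation}

\emph{Step 1: a Nash inequality.} Write $j\sim j'$ when $x_k^j$ and $x_k^{j'}$ lie in the same cube or in adjacent cubes, and set
\[
\cD(\phi)=\frac{m^n}{N^2}\sum_{j\sim j'}(\phi_j-\phi_{j'})^2 .
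\]
Let $\phi\ge0$ have mean $1$ and variance $V\le Cm^n$ under $b_k$. We claim that
\begin{equation}\label{nash}
\cD(\phi)\ge c\,\epsilon V^{1+2/n}.
\end{equation}
Let $F$ be the function on $(\mathbb Z/m\mathbb Z)^n$ given by the averages of $\phi$ over the cubes. By regularity and Jensen's inequality,
\[
\frac1N\sum_j\big(\phi_j-F(\text{cube of }j)\big)^2\le C\cD(\phi),\qquad
\frac1{m^n}\sum_{\alpha,\alpha'\text{ adjacent}}\big(F(\alpha)-F(\alpha')\big)^2\le C\cD(\phi).
\]
Index the normalized Fourier coefficients $\widehat F(\omega)$ by $\omega\in\mathbb Z^n\cap(-m/2,m/2]^n$. Since $\phi\ge0$ has mean $1$, we have $|\widehat F(\omega)|\le C$. Parseval's identity and the second inequality give $\sum_\omega|\omega|^2|\widehat F(\omega)|^2\le Cm^2\cD(\phi)$.

For every $\lambda>0$, at most $(3\lambda)^n$ nonzero frequencies satisfy $|\omega|\le\lambda$. Splitting the variance of $F$ at $\lambda$, and adding the variance within cubes, gives
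\[
V\le C\lambda^n+C(m/\lambda)^2\cD(\phi),\qquad0<\lambda\le m .
\]
Take $\lambda=cV^{1/n}$, with $c$ so small that $\lambda\le m$ and the first term is at most $V/2$. Since $m^{-2}\asymp\epsilon$, this proves \eqref{nash}.

\emph{Step 2: decay of variance.} Fix a row index $j_0$, and let $\phi^{(k_*)}=e_{j_0}\oslash b_{k_*}$, where $e_{j_0}$ is the coordinate vector. Define backwards $\phi^{(k-1)}=P_kR_k\phi^{(k)}$. The matrix $\diag(b_k)R_k$ is symmetric, and $Q_k^\top\diag(b_k)=\diag(b_{k-1})P_k$. Hence each $b_k\odot\phi^{(k)}$ is a probability vector, and $b_0\odot\phi^{(0)}$ is row $j_0$ of $J$.

Let $V_k$ be the variance of $\phi^{(k)}$ under $b_k$. By \eqref{ellip}, $\phi^{(k_*-1)}\le Cm^n$, so $V_{k_*-1}\le Cm^n$. For $1\le k<k_*$, put $\phi=R_k\phi^{(k)}$ and let $V$ be its variance under $b_k$. Jensen's inequality gives $V_{k-1}\le V\le V_k\le Cm^n$. Moreover,
\[
V-V_{k-1}=\frac12\sum_{i,j,j'}b_{k-1}(i)P_k(i,j)P_k(i,j')(\phi_j-\phi_{j'})^2\ge c\,\cD(\phi).
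\]
For the inequality, keep only the pairs $j\sim j'$ and the old points $x_{k-1}^i$ in the cube of $x_k^j$. There are at least $N/(Bm^n)$ such points, and both kernel entries are at least $e^{-2n}$, so \eqref{ellip} gives the bound.

By \eqref{nash}, $V_{k-1}\le V(1-c\epsilon V^{2/n})$. Thus $V_{k-1}^{-2/n}\ge V_k^{-2/n}+c\epsilon$, with $0^{-2/n}=\infty$. It follows that $V_0\le(c\epsilon(k_*-1))^{-n/2}\le1/4$ if $C_*$ is large. Every row of $J$ is then within $1/2$ of $b_0$ in $\ell_1$. Any two rows are within $1$ of each other, so $J$ contracts $\osc$ by $1/2$.
\end{proof}

\section{Error Analysis}\label{sec:error}

For $\delta\in(0,1)$, define
\begin{equation}\label{resid}
\Lambda=\log\frac{10NK}\delta,\qquad
\eta=\sqrt{\frac{\Lambda}{N\epsilon^{n/2}}},\qquad
\cR=s+\frac{\gamma\eta+r^L(Z+\kappa)}{s},
\end{equation}
where $\gamma=\sqrt r$ if $w^{\rm in}=\rho_0$, and $\gamma=1$ otherwise. Whatever the ratio $\epsilon/h$, one can make $\cR$ small by taking $h,\epsilon$ small and then $N,L$ large.

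\subsection{The Limit of the Algorithm}
Let $G(x,x')=(2\pi\epsilon)^{-n/2}\exp(-\operatorname{dist}(x,x')^2/2\epsilon)$. The following expansion, proved in Appendix B, requires no lower bound on $\epsilon/s$.

\begin{lemma}\label{lem:one}
For each $A$ there are $s_0,C>0$, depending only on $A$ and $n$, with the following property. Let $0<\epsilon\le s\le s_0$, and let $u,\nu$ be smooth with $\|u\|_{C^6}\le As$ and $\|\nu\|_{C^4}\le A$. Then the kernel
\[
p(x,x')=\frac{G(x,x')e^{u(x')/\epsilon}}{\int G(x,x'')e^{u(x'')/\epsilon}\dd x''}
\]
satisfies $p\le C\epsilon^{-n/2}$ and
\[
\Big\|\int\nu(x)p(x,\cdot)\dd x-\nu-\frac\epsilon2\Delta\nu+\nabla\cdot(\nu\nabla u)\Big\|_\infty\le Cs^2 .
\]
\end{lemma}

\begin{thm}\label{thm:limit}
There are $c,C>0$ such that, if $\eta\le s$ and $\cR\le c$, the following holds with probability at least $1-\delta$. All clouds are $C$-regular, and
\[
\max_{0\le k\le K}\dH\Big(\varrho_k,\Big[\frac{\mu(\cdot,kh)}{\rho(\cdot,kh)}\Big]_k\Big)\le C\cR .
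\]
\end{thm}
\begin{proof}
We construct vectors $\hat b_k$ that nearly satisfy the exact recursion, and then compare $\varrho_k$ with them. The hypotheses make $s,h,\epsilon$ and $\eta$ as small as needed.

\emph{Step 1: a continuous coupling.} Put $\mu_k=\mu(\cdot,kh)$ and
\[
w_k=\frac{\mu_k}{q_k},\qquad z_k=\Big(\frac{e^{-\beta\psi}}{w_k}\Big)^\kappa,\qquad
y_k(x)=\frac{w_{k-1}(x)}{\int G(x,x')z_k(x')q_k(x')\dd x'} .
\]
Let $M_k(x,x')=y_k(x)G(x,x')z_k(x')$. Then $M_k(x,x')=w_{k-1}(x)p(x,x')/q_k(x')$, where $p$ is the kernel of Lemma \ref{lem:one} for
\[
u=\epsilon\log(z_kq_k)=s\,(\log q_k-r\beta\psi-r\log\mu_k).
\]
By Lemma \ref{lem:pde}, $w_k\asymp1$ and $\|u\|_{C^6}\le Cs$. Replacing $q_k$ by $\rho(\cdot,(k-1)h)$ and $\mu_k$ by $\mu_{k-1}$ changes $u$ by $O(s^2)$ in $C^2$. Since $\epsilon/2+rs=s(1+r)/2$, Lemma \ref{lem:one} and Taylor's formula in $\tau$ give
\[
\int\mu_{k-1}(x)p(x,\cdot)\dd x=\mu_{k-1}+s\,(\cA\mu)(\cdot,(k-1)h)+O(s^2)=\mu_k+O(s^2).
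\]
Consequently $0<M_k\le C\epsilon^{-n/2}$ and
\begin{equation}\label{marg}
\int M_k(x,x')q_k(x')\dd x'=w_{k-1}(x),\qquad
\int M_k(x,x')q_{k-1}(x)\dd x=w_k(x')+O(s^2).
\end{equation}

\emph{Step 2: sampling.} Let $\hat a_k$ and $\hat b_k$ be the row and column sums of the matrix with entries $M_k(x_{k-1}^i,x_k^j)/N$. Set $\hat b_0=\hat a_1$.

To estimate an entry of either vector, condition on the whole trajectory with that index. The other $N-1$ summands are independent and identically distributed. Before division by $N$, their means are given by \eqref{marg}, and their sizes and second moments are at most $C\epsilon^{-n/2}$. The diagonal term contributes at most $C\epsilon^{-n/2}/N\le C\eta^2$. Thus \eqref{bern} gives, entrywise,
\begin{equation}\label{samp}
\hat a_k=[w_{k-1}]_{k-1}+O(\eta),\qquad\hat b_k=[w_k]_k+O(s^2+\eta).
\end{equation}
Applying \eqref{bern} to $m^n$ times the indicator of each cube shows that all clouds are $C$-regular.

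\emph{Step 3: cancellation between consecutive steps.} We claim that
\begin{equation}\label{cancel}
\dH(\hat b_k,\hat a_{k+1})\le C(s^2+\gamma\eta),\qquad0\le k<K .
\end{equation}
This is trivial for $k=0$, and follows from \eqref{samp} when $\gamma\ge1/\sqrt2$. So assume $k\ge1$, $w^{\rm in}=\rho_0$ and $r\le1/2$.

In this case $z_k=1+O(r)$, and the denominator of $y_k(x)$ is $q_k(x)(1+O(r+\epsilon))$. Let $I_k=\int\rho(\cdot,kh)^2$. By Lemma \ref{lem:pde}, $w_{k-1}=I_k^{-1}q_k(1+O(r+\epsilon))$. The same estimates hold at step $k+1$, and $I_{k+1}=I_k+O(h)$. Hence, pointwise,
\begin{equation}\label{flat}
M_k=I_k^{-1}G\,\big(1+O(r+\epsilon)\big),\qquad M_{k+1}=I_k^{-1}G\,\big(1+O(r+\epsilon)\big).
\end{equation}
Condition on trajectory $j$ and write $x=x_k^j$. Then $\hat b_k(j)-\hat a_{k+1}(j)$ is the average over $i$ of
\[
Y_i=M_k(x_{k-1}^i,x)-M_{k+1}(x,x_{k+1}^i).
\]
We have $|Y_i|\le C\epsilon^{-n/2}$, and \eqref{marg} gives $\mathbb EY_i=O(s^2)$ for $i\ne j$.

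To bound the second moment, fix $i\ne j$ and let $X$ be its noise increment in \eqref{em}. Given $X$, the point $x_{k-1}^i+\theta(hf(x_{k-1}^i)+X)$ has density at most $C$ for every $\theta\in[0,1]$. Indeed, $\mathrm{id}+\theta hf$ is a diffeomorphism with Jacobian at least $1/2$. Integrating $\nabla G(x,\cdot)$ along this segment and using the Cauchy--Schwarz inequality,
\[
\mathbb E\big(G(x,x_k^i)-G(x,x_{k-1}^i)\big)^2\le C\,\mathbb E(h+|X|)^2\,\|\nabla G(x,\cdot)\|_{L^2}^2\le Ch\,\epsilon^{-1-n/2}\le Cr\epsilon^{-n/2}.
\]
The same bound holds for the next step. With \eqref{flat}, this gives $\mathbb EY_i^2\le C(r+\epsilon^2)\epsilon^{-n/2}$. By \eqref{bern},
\[
|\hat b_k(j)-\hat a_{k+1}(j)|\le C\big(s^2+(\sqrt r+\epsilon)\eta+\eta^2\big).
\]
Both vectors have entries $\asymp1$, and $\epsilon,\eta\le s$, so \eqref{cancel} follows.

Since $m^n\le2^n\eta^2N\le N$, we have used \eqref{bern} at most $5NK$ times. All these estimates therefore hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

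\emph{Step 4: one-step defects.} By construction, $\hat b_k=S(\hat a_k,[z_k]_k)$ for the kernel $\Gamma_k$. By \eqref{fp}, $\hat b_k=\cP(\hat a_k;\hat\xi_k)$ exactly, where
\[
\hat\xi_k=\hat b_k\odot[z_k]_k^{1/\kappa}=\hat b_k\odot[e^{-\beta\psi}/w_k]_k .
\]
From \eqref{samp}, $\dH(\hat\xi_k,\xi_k)\le C(s^2+\eta)$. Now \eqref{stab}, \eqref{cancel} and $r\le\gamma$ give
\begin{equation}\label{def1}
\dH(\cP_k\hat b_{k-1},\hat b_k)\le C(s^2+\gamma\eta).
\end{equation}
Let $E_k=\dH(\varrho_k,\hat b_k)$, so that $E_0\le C\eta\le C\cR$. If $E_{k-1}\le1$, then $\dH(\cP_k\varrho_{k-1},\one)\le C$ by \eqref{stab} and \eqref{def1}. By \eqref{fp}, the corresponding fixed point is within Hilbert distance $C\kappa$ of $\one$. Thus \eqref{trunc} gives
\begin{equation}\label{def2}
\dH(\varrho_k,\cP_k\varrho_{k-1})\le Cr^L(Z+\kappa).
\end{equation}
Let $D\le Cs\cR$ be the sum of the right sides of \eqref{def1} and \eqref{def2}. We obtain $E_k\le E_{k-1}+D$ whenever $E_{k-1}\le1$.

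\emph{Step 5: accumulation.} If $r>1/2$, then $K\le2T/(\beta s)$. Induction gives $E_k\le E_0+kD\le C\cR\le1$.

If $r\le1/2$, choose $B$, depending only on the data, such that the clouds are $B$-regular, $\dH(\xi_k,\one)\le B$ and $\dH(\hat b_k,\one)\le B-1$. The corresponding $k_*$ in Theorem \ref{thm:mix} is at most $C/s$, because $\epsilon\ge s/2$. We prove by induction that
\[
E_k\le E_0+2k_*D\le C\cR\le1 .
\]
For $k<k_*$ this follows from Step 4. For $k\ge k_*$, start exact trajectories from $\hat b_{k-k_*}$ and $\varrho_{k-k_*}$. By \eqref{def1} and nonexpansiveness, the first stays within $k_*D\le1$ of the vectors $\hat b$ for $k_*$ steps. Theorem \ref{thm:mix} therefore applies to this pair. Adding the defects \eqref{def1} and \eqref{def2} over these steps gives
\[
E_k\le\tfrac12E_{k-k_*}+k_*D,
\]
which closes the induction.

Finally, \eqref{samp} and Lemma \ref{lem:pde}(i) place $\hat b_k$ within Hilbert distance $C(s^2+\eta+h)\le Cs$ of $[\mu(\cdot,kh)/\rho(\cdot,kh)]_k$.
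\end{proof}

\subsection{Convergence to the FPK Flow}
Let $\bar\varrho_k$ be the probability vector proportional to $[\rho(\cdot,kh)]_k$, and set
\[
\mathcal E=\max_{0\le k\le K}\dT(\varrho_k,\bar\varrho_k).
\]
Every computed weight is then within a factor $e^{\pm\mathcal E}$ of its intended value.

\begin{thm}[Main theorem]\label{thm:main}
Let $w^{\rm in}=\rho_0$. There are $c,C>0$ such that, if $\eta\le s$ and $\cR\le c$, the following hold with probability at least $1-\delta$.

(i) $\mathcal E\le Cr+C\cR$.

(ii) If \eqref{sde} is in JKO canonical form and $\rho_0$ is not the Gibbs PDF, then $\mathcal E\ge cr-C\cR$.

In case (ii), along any sequence of parameters with $\eta\le s$, $\cR\to0$ and $\delta\to0$, we have $\mathcal E\to0$ in probability if and only if $h/\epsilon\to0$.
\end{thm}
\begin{proof}
Let $\Omega_k=\osc\,[\log(\mu/\bar\mu)(\cdot,kh)]_k$. Since $\bar\mu/\rho$ is proportional to $\rho$, Theorem \ref{thm:limit} gives
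\[
|\dH(\varrho_k,\bar\varrho_k)-\Omega_k|\le C\cR .
\]
Lemma \ref{lem:pde} gives $\Omega_k\le Cr$, which proves (i).

For (ii), equation \eqref{canon} gives
\[
\partial_t\log\bar\mu=2\Delta\zeta+2\nabla\log\rho\cdot\nabla\zeta-\frac{\mathrm d}{\mathrm dt}\log\int\rho^2 .
\]
Substituting into the definition of $g$,
\begin{equation}\label{g}
g=-\beta\bar\mu\Big(\Delta\zeta-\frac{\mathrm d}{\mathrm dt}\log\int\rho^2\Big).
\end{equation}
If $g(\cdot,0)$ vanished, then $\Delta\zeta(\cdot,0)$ would be constant. On the torus this forces $\zeta(\cdot,0)$ to be constant, so $\rho_0$ would be the Gibbs PDF. Hence there is $\varphi\in C_c^\infty(\T\times(0,T))$, independent of $r$, with $\iint\varphi g=1$. Testing \eqref{veq} against $\varphi$ gives
\[
r=-\iint v\,\big(\beta r\,\partial_t\varphi+\cA^*\varphi\big)\le C\max_{t\le T}\|v(\cdot,t)\|_\infty ,
\]
where $\cA^*$ is the adjoint of $\cA$.

By \eqref{veq} and Lemma \ref{lem:pde}(ii), $|\partial_\tau v|\le Cr$. Thus $v$ changes by at most $Crs$ during one step, and $\|v(\cdot,kh)\|_\infty\ge cr$ for some $k\le K$. At that time, $\log(\mu/\bar\mu)$ has absolute value at least $cr$ somewhere. It also vanishes somewhere, since $\mu$ and $\bar\mu$ have equal mass. By Lemma \ref{lem:pde} it is $Cr$-Lipschitz, and the cloud meets every cube. Therefore $\Omega_k\ge cr-Cr\sqrt\epsilon\ge cr/2$, which proves (ii). The last assertion follows because $r\to0$ is equivalent to $h/\epsilon\to0$.
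\end{proof}

\begin{corollary}\label{cor:rate}
Let $w^{\rm in}=\rho_0$, $\epsilon=(5\log N/N)^{2/(n+4)}$ and $h=\epsilon^3$. Perform one inner iteration per step, starting from $z=\one$. For large $N$, with probability at least $1-1/N$,
\[
\mathcal E\le C\Big(\frac{\log N}N\Big)^{2/(n+4)} .
\]
If the entries of the starting vectors are instead uniform on $(0,1)$, as in \cite{CH}, then two inner iterations give the same bound with probability at least $1-2/N$.
\end{corollary}
\begin{proof}
Take $\delta=1/N$. For large $N$ we have $K\le N^2$ and $\Lambda\le5\log N$, so $\eta\le\epsilon\le s$. Also $s\asymp\epsilon$ and $r\asymp\kappa\asymp\epsilon^2$. With $Z=0$ and $L=1$, \eqref{resid} gives $\cR\le C\epsilon$.

For uniform starting vectors, all $NK$ entries exceed $N^{-4}$ with probability at least $1-1/N$. We may then take $Z=4\log N$, and $L=2$ again gives $\cR\le C\epsilon$. Apply Theorem \ref{thm:main}(i).
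\end{proof}

\begin{remark}
This is the usual uniform rate of a Gaussian kernel density estimator (cf.\ \cite{GG}), and it deteriorates with $n$. Most simulations in \cite{CH} have $r=1/51$, so their parameters lie in the small-$r$ regime. For linear gradient systems on $\mathbb R^n$ with Gaussian initial data, $\Delta\zeta$ is constant in space and the forcing \eqref{g} vanishes. Formally, such benchmarks cannot reveal the bias.
\end{remark}

\section{Extensions}\label{sec:ext}
Theorem \ref{thm:main}(i) already covers non-gradient drifts, with no change of coordinates. We record three further consequences of the method.

\subsection{Unbounded State Space}
On $\mathbb R^n$, use the Euclidean distance in \eqref{data} and in $G$. Let $\hat\rho_k=N^{-1}\sum_iG(x_k^i,\cdot)$ be the kernel density estimator of cloud $k$. The next statement makes no assumption on the dynamics that generate the clouds.

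\begin{proposition}\label{prop:Rn}
Fix $N,\epsilon,L$, a positive $\varrho_0$ and a continuous $\psi$, and let $h\to0$. Suppose that the clouds stay in a fixed bounded set, that $\max_{k,i}|x_k^i-x_{k-1}^i|\to0$, and that $r^LZ\to0$. Then, for every $t_0\in(0,T)$,
\[
\max_{t_0\le kh\le T}\dH\big(\varrho_k,[\hat\rho_k]_k\big)\to0 .
\]
\end{proposition}
\begin{proof}
The entries of $\Gamma_k$ and $\xi_k$ are bounded above and below by positive numbers, uniformly in $h$ and $k$. Hence $\chi(\Gamma_k)\le\chi_0<1$. The equation $z^*=\Theta(z^*)$ gives $\dH(z^*,\one)=O(r)$, so the error \eqref{trunc} tends to zero.

Taking $z=\one$ in \eqref{fp} shows that $\cP(\Gamma_k\one;\Gamma_k^\top\one)=\Gamma_k^\top\one$. The vectors $\Gamma_k\one$ and $\Gamma_k^\top\one$ are within Hilbert distance $o(1)$ of $[\hat\rho_{k-1}]_{k-1}$ and $[\hat\rho_k]_k$, respectively. By \eqref{stab}, the distances $E_k$ in the statement satisfy $E_k\le\chi_0E_{k-1}+o(1)$, uniformly in $k$. Since $E_0$ is bounded and $t_0/h\to\infty$, the claim follows.
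\end{proof}

\subsection{Frozen Clouds}
Take $f=0$, $\sigma=0$ and $\rho_0\equiv1$, so that the cloud is a fixed uniform sample. Then \eqref{limit} becomes
\[
\partial_t\mu=\nabla\cdot(\mu\nabla\psi)+\Big(\frac1\beta+\frac\epsilon{2h}\Big)\Delta\mu,\qquad\mu(\cdot,0)\propto w^{\rm in}.
\]
This is the equation obtained in continuous space in \cite{BHS}, and Theorem \ref{thm:limit} approximates it with uniform relative error $O(\cR)$. On such a cloud, the usual condition $\epsilon/h\to0$ is restored. The reversal in Theorem \ref{thm:main} comes from sampling the cloud from the evolving PDF.

\subsection{Exchanged Time Indices}\label{sec:index}
Suppose that rows are placed at $x_k^i$, and columns and potential at $x_{k-1}^j$, as discussed in Remark \ref{rem:index}. Theorems \ref{thm:step} and \ref{thm:mix} are unaffected, since the latter uses only the regularity of the two clouds in each step.

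In the proof of Theorem \ref{thm:limit}, use the entries $M_k(x_k^i,x_{k-1}^j)/N$ and omit the refinement in Step 3. We have $q_{k-1}/q_k=1+O(h)$, and the functions $w_k$ are uniformly Lipschitz. With probability at least $1-\delta$, every increment in \eqref{em} is at most $C\sqrt{h\Lambda}$. Thus \eqref{samp} and \eqref{def1} hold with errors $O(s^2+\eta+\sqrt{h\Lambda})$.

Theorems \ref{thm:limit} and \ref{thm:main}(i) follow, with probability at least $1-2\delta$ and with $\cR$ replaced by $\cR+(\eta+\sqrt{h\Lambda})/s$. This variant therefore also converges to the FPK flow for suitable parameters. We do not claim the necessity of $h/\epsilon\to0$ for it.

\section{Conclusions}\label{sec:concl}
The contraction theorem of \cite{CH} extends from the inner iteration to physical time. On the torus, this gives a convergence theorem for the full algorithm, including sampling and truncation of the inner loop. The factor $r$ determines both the speed of the inner iteration and the order of the bias, so the algorithm is consistent in the regime where that iteration is fastest. Quantitative bounds on $\mathbb R^n$, and for McKean--Vlasov dynamics in which the weights act back on the cloud, remain open.

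\appendix

\subsection{Proof of Lemma \ref{lem:pde}}
Consider $\partial_\tau\nu=\frac{1+r}2\Delta\nu-\nabla\cdot(\nu F)$ on $\T$, where the vector field $F$ and all its derivatives are bounded. Its solution operator preserves positivity and integrals. We use two standard facts, with constants depending only on $n$, $l$ and the bounds on $F$.
\begin{enumerate}
\item Over intervals of length at most one, the operator is bounded on each $C^l$. It lowers the minimum of a positive function by at most a constant factor. Both statements follow from the maximum principle.
\item Over intervals of length one, its kernel is bounded above and below by positive constants \cite{Aronson}. By interior Schauder estimates \cite{Krylov}, it then maps $L^1$ boundedly into each $C^l$.
\end{enumerate}
For \eqref{limit}, the field $F=\nabla(\log\rho-r\beta\psi)$ has such bounds uniformly in $r$. Indeed, $\rho$ is smooth and positive on $\T\times[0,T]$, and $t=\beta r\tau$. Fact 1 bounds $\mu$ from below and in $C^l$ for $\tau\le1$. Fact 2 and $\int\mu=1$ do the same for $\tau\ge1$. The equation then bounds $\partial_\tau\mu$ and $\partial_\tau^2\mu$.

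On functions with zero integral, the lower kernel bound contracts the $L^1$ norm by a fixed factor per unit time. With Facts 1 and 2, the solution operator over time $\tau$ has $C^l$ norm at most $C_le^{-c\tau}$ on these functions. If $w^{\rm in}=\rho_0$, then $v(\cdot,0)=0$. Duhamel's formula for \eqref{veq} now gives (ii).

It remains to treat $q_k$. Let $\Phi=\mathrm{id}+hf$, which is a diffeomorphism for small $h$. Let $H_t$ be the periodized Gaussian of variance $t$, with $H_0$ the Dirac mass. Then $q_k=\mathcal T_hq_{k-1}$, where
\[
\mathcal T_hq=H_{\sigma^2h}*\big((q/\det\nabla\Phi)\circ\Phi^{-1}\big).
\]
The chain rule gives $\|\mathcal T_hq\|_{C^l}\le(1+C_lh)\|q\|_{C^l}$. Taylor expansion in $h$ and \eqref{fpk} give $\|\mathcal T_h\rho(\cdot,t)-\rho(\cdot,t+h)\|_{C^l}\le C_lh^2$. Summing over at most $T/h$ steps yields $\|q_k-\rho(\cdot,kh)\|_{C^l}\le C_lh$. The remaining bounds on $q_k$ follow. \hfill$\square$

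\subsection{Proof of Lemma \ref{lem:one}}
First replace $G(x,x')$ by $H_\epsilon(x-x')$, and call the resulting kernel $\tilde p$. Then $\tilde p(x,\cdot)$ is the periodization of the PDF on $\mathbb R^n$ proportional to $e^{-\varphi/\epsilon}$, where $\varphi(x')=|x-x'|^2/2-u(x')$. For small $s$, the Hessian of $\varphi$ lies between $I/2$ and $2I$. This PDF is therefore at most $(\pi\epsilon)^{-n/2}e^{-|x'-x_*|^2/4\epsilon}$, where $x_*$ minimizes $\varphi$. Hence $\tilde p\le C\epsilon^{-n/2}$.

Next we use the Hopf--Cole interpolation familiar from Schr\"odinger bridges \cite{CGP,BHS}. For $\theta\in[0,1]$, put
\[
U_\theta=\epsilon\log\big(H_{\epsilon(1-\theta)}*e^{u/\epsilon}\big),\qquad
\nu_\theta=e^{U_\theta/\epsilon}\,H_{\epsilon\theta}*\big(\nu e^{-U_0/\epsilon}\big).
\]
Then $U_1=u$, $\nu_0=\nu$ and $\nu_1=\int\nu(x)\tilde p(x,\cdot)\dd x$. Direct differentiation gives
\[
-\partial_\theta U=\frac\epsilon2\Delta U+\frac12|\nabla U|^2,\qquad
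\partial_\theta\nu_\theta=\frac\epsilon2\Delta\nu_\theta-\nabla\cdot(\nu_\theta\nabla U).
\]
Let $Y(\theta)=\|\nabla U_\theta\|_{C^5}$. Each derivative of $U$ of order $1$ to $6$ solves a backward transport--diffusion equation with drift $\nabla U$. Its source is a sum of products of two derivatives of orders $2$ to $6$. The maximum principle gives
\[
Y(\theta)\le As+C\int_\theta^1Y^2,
\]
with $C$ independent of $\epsilon$. Thus $Y\le2As$ for small $s$. The maximum principle for the derivatives of the second equation, with Gr\"onwall's inequality, gives $\|\nu_\theta\|_{C^4}\le C$.

The two equations now imply $\|\nabla\partial_\theta U\|_{C^1}\le Cs^2$ and $\|\partial_\theta\nu_\theta\|_{C^2}\le Cs$. Differentiating the second equation in $\theta$ gives $\|\partial_\theta^2\nu_\theta\|_\infty\le Cs^2$. Taylor's formula at $\theta=0$, together with $\|\nabla U_0-\nabla u\|_{C^1}\le Cs^2$, proves the expansion for $\tilde p$.

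Finally, every periodic image other than a chosen nearest one is at distance at least $1/2$. Therefore $0\le H_\epsilon-G\le C\epsilon^{-n/2}e^{-1/(8\epsilon)}$. For small $s$ we have $\max u-\min u\le1/16$, and the denominator of $\tilde p$ is at least $e^{\min u/\epsilon}$. Relative to that denominator, replacing $H_\epsilon$ by $G$ changes both the numerator and the denominator by at most $C\epsilon^{-n/2}e^{-1/(16\epsilon)}$. It follows that
\[
|p-\tilde p|\le C\epsilon^{-n}e^{-1/(16\epsilon)}\le C\epsilon^2,
\]
so both conclusions hold for $p$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{CH} K. F. Caluya and A. Halder, ``Gradient flow algorithms for density propagation in stochastic systems,'' \emph{IEEE Trans. Automat. Control}, vol. 65, 2020; arXiv:1908.00533.
\bibitem{JKO} R. Jordan, D. Kinderlehrer, and F. Otto, ``The variational formulation of the Fokker--Planck equation,'' \emph{SIAM J. Math. Anal.}, vol. 29, 1998.
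\bibitem{Peyre} G. Peyr\'e, ``Entropic approximation of Wasserstein gradient flows,'' \emph{SIAM J. Imaging Sci.}, vol. 8, 2015.
\bibitem{CPSV} L. Chizat, G. Peyr\'e, B. Schmitzer, and F.-X. Vialard, ``Scaling algorithms for unbalanced optimal transport problems,'' \emph{Math. Comp.}, vol. 87, 2018.
\bibitem{SVP} T. S\'ejourn\'e, F.-X. Vialard, and G. Peyr\'e, ``Faster unbalanced optimal transport: Translation invariant Sinkhorn and 1-D Frank--Wolfe,'' arXiv:2201.00730, 2022.
\bibitem{Genans} F. Genans, ``Fast and large-scale unbalanced optimal transport via its semi-dual and adaptive gradient methods,'' arXiv:2602.10697, 2026.
\bibitem{CDPS} G. Carlier, V. Duval, G. Peyr\'e, and B. Schmitzer, ``Convergence of entropic schemes for optimal transport and gradient flows,'' \emph{SIAM J. Math. Anal.}, vol. 49, 2017.
\bibitem{BHS} A. Baradat, A. Hraivoronska, and F. Santambrogio, ``Using Sinkhorn in the JKO scheme adds linear diffusion,'' arXiv:2502.12666, 2025.
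\bibitem{BC} A. Baradat and S. Cherf, ``A convergence rate for the entropic JKO scheme,'' arXiv:2604.08283, 2026.
\bibitem{HS} A. Hraivoronska and F. Santambrogio, ``Convergence of the fully discrete JKO scheme,'' arXiv:2504.13513, 2025.
\bibitem{GGK} T. O. Gallou\"et, Q. Giton, and Z. Kobeissi, ``Iterating semi-discrete JKO steps by stochastic approximation,'' arXiv:2612.26235, 2026.
\bibitem{JKT} M. Jacobs, I. Kim, and J. Tong, ``The $L^1$-contraction principle in optimal transport,'' arXiv:2006.09557, 2020.
\bibitem{LS} F. L\'eger and M. Sylvestre, ``A synthetic approach to comparison principles for variational problems, with applications to optimal transport,'' arXiv:2506.18884, 2025.
\bibitem{BS} G. Barles and P. E. Souganidis, ``Convergence of approximation schemes for fully nonlinear second order equations,'' \emph{Asymptotic Anal.}, vol. 4, 1991.
\bibitem{DS} P. Diaconis and L. Saloff-Coste, ``Nash inequalities for finite Markov chains,'' \emph{J. Theoret. Probab.}, vol. 9, 1996.
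\bibitem{SZ} L. Saloff-Coste and J. Z\'u\~niga, ``Merging for inhomogeneous finite Markov chains, part II: Nash and log-Sobolev inequalities,'' \emph{Ann. Probab.}, vol. 39, 2011.
\bibitem{CL} R. R. Coifman and S. Lafon, ``Diffusion maps,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 21, 2006.
\bibitem{Birkhoff} G. Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol. 85, 1957.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{GG} E. Gin\'e and A. Guillou, ``Rates of strong uniform consistency for multivariate kernel density estimators,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 38, 2002.
\bibitem{Aronson} D. G. Aronson, ``Non-negative solutions of linear parabolic equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 22, 1968.
\bibitem{Krylov} N. V. Krylov, \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}. Amer. Math. Soc., 1996.
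\bibitem{CGP} Y. Chen, T. T. Georgiou, and M. Pavon, ``On the relation between optimal transport and Schr\"odinger bridges: A stochastic control viewpoint,'' \emph{J. Optim. Theory Appl.}, vol. 169, 2016.
\end{thebibliography}

\end{document}
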